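# Importance Sampling for Heavy-Tailed Sums Stopped by an Unknown Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The importance sampling scheme of Dupuis, Leder and Wang for $P(X_1+\cdots+X_N>b)$ draws $N$ before the summands, and so requires $N$ to be independent of them. We ask how well one change of measure can perform when the summands are iid and non-negative and $N$ is a randomized stopping time of which only the distribution is known. We give an exact variational formula for the minimax normalized second moment. For regularly varying tails of index $\alpha\neq1$, we determine when this value is bounded in $b$ and when it converges to $(\sum_i\sqrt{P(N\ge i)}/E[N])^2$. In the latter case an explicit scheme comes arbitrarily close to the limit. For any subexponential tail, and unbounded $N$ with a positive non-decreasing failure rate, we bound the excess over this limit from above and below. Both bounds involve the error of the one-big-jump approximation for about $(1\pm\varepsilon)n$ summands, where $P(N>n)\approx P(X_1>b)$. For geometric $N$ and the tail $\exp(-x^\beta)$, dependence costs nothing asymptotically if $\beta<1/2$, while for $1/2<\beta<1$ the minimax value grows exponentially in $b^{2\beta-1}$.

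## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed (iid) non-negative random variables with tail $\bar F$, and let $S_n\doteq X_1+\cdots+X_n$. Consider estimating $P(S_N>b)$ when $b$ is large. Plain Monte Carlo needs a number of samples inversely proportional to this probability. Importance sampling simulates from another distribution and corrects by a likelihood ratio. Its efficiency is measured by the *normalized second moment*, the second moment of the estimator divided by the squared probability. This ratio is at least 1, and the relative error is bounded exactly when the ratio is.

For regularly varying tails, Dupuis, Leder and Wang [8] showed that the limit of the ratio can be brought arbitrarily close to 1, provided that $N$ is light-tailed and independent of the summands. Their scheme first draws $N$ from its size-biased distribution. It then chooses the time of a large jump by solving a control problem with horizon $N$. Hult and Svensson [13] attain the limit 1 for a fixed number of summands. Blanchet and Li [5] obtain bounded relative error for subexponential summands, again with $N$ light-tailed and independent.

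The horizon cannot be drawn first when it is decided by the summands, as it is when a policy or another simulation program determines when to stop. This paper asks what is lost in that case. We suppose that the distribution of $N$ is known but the rule that produces it is not, and we seek one change of measure that serves every such rule. Let $V_b$ be the smallest normalized second moment that can be guaranteed. The worst rule may be randomized and may depend on $b$.

Earlier simulation work on dependent horizons concerns particular stopping times, chiefly the regenerative cycle of a random walk with negative drift [2, 4, 15]. General stopping times appear in the study of tail asymptotics [7, 11, 12]. The closest result is due to Denisov, Foss and Korshunov [7, Theorem 10]. They prove $P(S_N>b)\sim E[N]\bar F(b)$ when the summands have finite mean and belong to the subexponential subclass $\mathcal S^*$, provided that some increasing $h$ satisfies $\bar F(b\pm h(b))\sim\bar F(b)$ and $P(N>h(b))=o(\bar F(b))$. They also show that a condition of this kind is needed, using a rule that runs on after a first summand falls just short of $b$. We know of no earlier study of the minimax problem.

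Section 2 formulates the problem and proves an exact formula for $V_b$. Section 3 treats regularly varying tails of index $\alpha\ne1$ and an arbitrary distribution of $N$. It gives necessary and sufficient conditions for $V_b$ to be bounded and for $V_b$ to converge to

$$V_*\doteq\left(\frac{\sum_{i\ge1}\sqrt{P(N\ge i)}}{E[N]}\right)^2,$$

together with an explicit algorithm. For geometric $N$ this constant is less than 4.

Section 4 contains the main result. It covers every subexponential tail, with $N$ unbounded and of positive non-decreasing failure rate. The excess $V_b-V_*$ is governed by the probability that a sum exceeds $b$ although no summand does, for a deterministic number of summands that grows with $b$. The lower bound extends to adaptive and biased algorithms that can only run the rule. The same arguments characterize the subexponential tails for which $P(S_N>b)\sim E[N]\bar F(b)$ holds uniformly over stopping times with any given geometric distribution. Section 5 evaluates the bounds for regularly varying, lognormal and Weibull tails.

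## 2 Problem setup

Assume $\bar F(b)>0$ for all $b$, and define

$$M_n\doteq\max_{i\le n}X_i,\qquad \tau\doteq\min\{n:S_n>b\}.$$

Unless stated otherwise, limits are taken as $b\to\infty$.

The tail is *subexponential* if $P(S_n>b)\sim n\bar F(b)$ for every fixed $n$. In that case

$$P(\tau=i)\sim\bar F(b)\quad\text{for every } i. \tag{2.1}$$

We will also use Kesten's bound [1, page 255, Lemma 1.8]. For a subexponential tail and any $\gamma>0$, there is $K_\gamma<\infty$ such that

$$P(S_n>b)\le K_\gamma e^{\gamma n}\bar F(b)\quad\text{for all } n\ge1,\ b\ge0. \tag{2.2}$$

The tail is *regularly varying* of index $\alpha>0$ if $\bar F(ab)/\bar F(b)\to a^{-\alpha}$ for all $a>0$. Such tails are subexponential.

### 2.1 Stopping rules and sampling distributions

A *stopping rule* is a sequence of Borel functions $1=A_1\ge A_2\ge\cdots\ge0$, where $A_i$ depends only on $X_1,\dots,X_{i-1}$. It produces

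$$N\doteq\sup\{i:A_i>U\},$$

where the seed $U$ is uniform on $(0,1)$ and independent of the summands. Thus $A_i$ is the conditional probability of $\{N\ge i\}$ given the summands. Ordinary stopping times correspond to rules with values in $\{0,1\}$.

Fix a sequence $1=g_1\ge g_2\ge\cdots$ tending to $0$, and let $\mathcal N$ be the set of rules with $P(N\ge i)=E[A_i]=g_i$ for all $i$. It contains the independent rule $N_0$, given by $A_i\equiv g_i$. Put

$$c\doteq\sum_i g_i=E[N],\qquad s\doteq\sum_i\sqrt{g_i},$$

so that $V_*=(s/c)^2$ when $s<\infty$. The quantity to be estimated is

$$p_b(N)\doteq P(S_N>b)=P(\tau\le N)=E[A_\tau]\ge\bar F(b).$$

The event $\{N\ge i\}$ is independent of $X_i$. Bonferroni's inequalities therefore give, for every $m$,

$$\bar F(b)\sum_{i\le m}g_i-m^2\bar F(b)^2\le P(M_N>b)\le c\bar F(b).$$

Hence, if $c<\infty$, then uniformly over $\mathcal N$,

$$p_b(N)\ge P(M_N>b)=(c+o(1))\bar F(b). \tag{2.3}$$

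A *sampling distribution* is specified by a probability density $\phi$ with respect to the original law of $(X_1,\dots,X_\tau)$. A singular component would only waste samples. The seed belongs to the rule, and its distribution is not changed. The estimator is $I_{\{\tau\le N\}}/\phi$, and we define

$$R_b(\phi,N)\doteq\frac{E[A_\tau/\phi]}{(E[A_\tau])^2},\qquad V_b\doteq\inf_\phi\sup_{N\in\mathcal N}R_b(\phi,N).$$

Here $0/0=0$ and $y/0=\infty$ for $y>0$. Whenever $R_b(\phi,N)$ is finite, the estimator is unbiased and $R_b(\phi,N)$ is its normalized second moment.

### 2.2 A formula for the value

**Proposition 2.1** *For every $b$, the infimum defining $V_b$ is attained, and*

$$\sqrt{V_b}=\sup_{N\in\mathcal N}\frac{E[\sqrt{A_\tau}]}{E[A_\tau]}. \tag{2.4}$$

**Proof.** Let $v$ denote the right side, which is at most $1/\bar F(b)$. The Cauchy–Schwarz inequality gives $(E[\sqrt{A_\tau}])^2\le E[A_\tau/\phi]$ for every $\phi$. Hence $V_b\ge v^2$.

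Let $\mathcal K$ be the closure in $L^2$ of $\{A_\tau:N\in\mathcal N\}$. A mixture of rules in $\mathcal N$ is again in $\mathcal N$, so $\mathcal K$ is convex, and therefore weakly compact. The map $Y\mapsto E[\sqrt Y]-vE[Y]$ is concave and norm continuous on $\mathcal K$, hence weakly upper semicontinuous. Its supremum is $0$, and is attained at some $Y^*$.

For $Y\in\mathcal K$, differentiate this map at $Y^*$ in the direction $Y-Y^*$. The difference quotients of the square root are monotone and bounded below by $-1$, so monotone convergence gives

$$E\big[Y/\sqrt{Y^*}\big]\le E\big[\sqrt{Y^*}\big]+2v\,E[Y-Y^*]=v\,(2E[Y]-E[Y^*]).$$

With $\phi\doteq\sqrt{Y^*}/E[\sqrt{Y^*}]$, it follows that

$$E[Y/\phi]\le v^2E[Y^*]\,(2E[Y]-E[Y^*])\le v^2(E[Y])^2.$$

Thus $R_b(\phi,N)\le v^2$ for every $N\in\mathcal N$. ■

**Remark 2.1** For a single rule the best density is proportional to $\sqrt{A_\tau}$. This is the familiar form of the optimum when part of the randomness cannot be changed; see, e.g., [6]. Proposition 2.1 says that serving all rules is no harder than serving the worst one. It is useful because $(\sqrt{A_i})$ is again a stopping rule, so both terms of the ratio in (2.4) are tail probabilities of stopped sums.

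## 3 Near asymptotic optimality for regularly varying tails

In this section the tail is regularly varying of index $\alpha\ne1$. The relevant condition on $N$ is

$$s<\infty\ \text{ if }\alpha<1,\qquad\quad g_n=O(\bar F(n)^2)\ \text{ if }\alpha>1. \tag{3.1}$$

In both cases it implies $s<\infty$.

If $\alpha>1$, put $\mu\doteq E[X_1]$, $r\doteq\min\{2,(1+\alpha)/2\}$ and $\delta\doteq(r-1)/(6\alpha)$. Define

$$\chi(x)\doteq\begin{cases}\min\{x/b,1\},&\alpha<1,\\ I_{\{x>\delta b\}},&\alpha>1,\end{cases}\qquad \bar\chi\doteq E[\chi(X_1)].$$

Then $\bar\chi=O(\bar F(b))$. For $\alpha<1$ this follows from Karamata's theorem [3], which gives $\int_0^b\bar F(y)\,dy\sim b\bar F(b)/(1-\alpha)$.

**Importance sampling algorithm:** Choose $a,\eta\in(0,1)$, and set

$$w_i\doteq\frac{\sqrt{g_i}}{s},\qquad \psi(x)\doteq(1-\eta)\frac{I_{\{x>ab\}}}{\bar F(ab)}+\frac\eta2\,\frac{\chi(x)}{\bar\chi}+\frac\eta2 .$$

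- Draw an index $J$ with $P(J=i)=w_i$.
- Generate summands one at a time, the $J$th from $\psi(x)F(dx)$ and the others from $F$. Continue until the sum exceeds $b$ or the rule stops.
- If the sum has not exceeded $b$, return $0$. Otherwise return $1/\phi$, where

$$\phi\doteq\sum_{i\le\tau}w_i\psi(X_i)+\sum_{i>\tau}w_i .$$

The law $\psi(x)F(dx)$ is a mixture of $F$ and of the tail distributions used in [8]. For $\alpha<1$, its second component conditions on exceeding a level drawn with density proportional to $\bar F$ on $[0,b]$. Placing one large jump at a random index is a standard device; see [15].

**Theorem 3.1** *Let the tail be regularly varying of index $\alpha\ne1$.*

*(a) We have $\limsup V_b<\infty$ if and only if (3.1) holds. In that case the algorithm satisfies $\limsup\,\sup_{N\in\mathcal N}R_b(\phi,N)<\infty$.*

*(b) Assume (3.1). Then $V_b\to V_*$ if and only if $\alpha<1$ or $g_n=o(\bar F(n)^2)$. In that case the algorithm satisfies*

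$$\limsup_{b\to\infty}\ \sup_{N\in\mathcal N}R_b(\phi,N)\le\frac{V_*}{(1-\eta)a^{2\alpha}}.$$

The proof uses the following estimate.

**Lemma 3.2** *Assume (3.1). Let $e_b\doteq0$ if $\alpha<1$ and $e_b\doteq g_{\lfloor b/(2\mu)\rfloor}$ if $\alpha>1$. Then, uniformly over $\mathcal N$,*

$$E[A_\tau/\phi]\le\frac{s^2\bar F(ab)^2}{1-\eta}+\frac{2e_b}{\eta}+o(\bar F(b)^2).$$

**Proof.** The left side equals $E[1/\phi;\,\tau\le N]$. Note that almost surely $w_i>0$ for all $i\le N$. Split $\{\tau\le N\}$ into three events.

*Case 1: the event $E_1$ on which $M_\tau>ab$.* Here

$$\frac1\phi\le\frac{\bar F(ab)}{1-\eta}\sum_{i\le N}\frac{I_{\{X_i>ab\}}}{w_i}.$$

Since $\{N\ge i\}$ is independent of $X_i$ and $\sum_i g_i/w_i=s^2$, the right side has expectation $s^2\bar F(ab)^2/(1-\eta)$.

*Case 2: the event $E_2$ on which $M_\tau\le ab$ and $\sum_{i\le\tau}\chi(X_i)\ge1$.* By the Cauchy–Schwarz inequality,

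$$1\le\Big(\sum_{i\le\tau}w_i\chi(X_i)\Big)\Big(\sum_{i\le\tau}\chi(X_i)/w_i\Big).$$

Therefore

$$E[1/\phi;E_2]\le\frac{2\bar\chi}{\eta}\sum_i\frac{E[\chi(X_i);\,i\le\tau,\ E_2]}{w_i}. \tag{3.2}$$

The $i$th term of the sum is at most $\bar\chi g_i/w_i=\bar\chi s\sqrt{g_i}$. By dominated convergence, (3.2) is $o(\bar F(b)^2)$ once each fixed term is shown to be $o(\bar F(b))$, uniformly over $\mathcal N$.

On $E_2\cap\{i\le\tau\}\cap\{N<n\}$ we have $S_n-X_i>(1-a)b$. Hence for $n\ge i$,

$$E[\chi(X_i);\,i\le\tau,\ E_2]\le g_n+\bar\chi\,P(S_n>(1-a)b).$$

If $\alpha<1$, take $n=\lceil\bar F(b)^{-1/2}\rceil$. Since $\sqrt{g_n}$ is decreasing and summable, $g_n=o(n^{-2})=o(\bar F(b))$. Markov's inequality gives $P(S_n>(1-a)b)\le n\bar\chi/(1-a)\to0$.

If $\alpha>1$, take $n=\lceil b^{2/3}\rceil$. Then $g_n=o(\bar F(b))$ by (3.1), and $P(S_n>(1-a)b)\le n\mu/((1-a)b)\to0$.

*Case 3: the remaining event $E_3$.* It is empty if $\alpha<1$. If $\alpha>1$, then $M_\tau\le y\doteq\delta b$ on $E_3$. With $n=\lfloor b/(2\mu)\rfloor$,

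$$P(E_3)\le g_n+P\Big(\sum_{i\le n}X_iI_{\{X_i\le y\}}>b\Big).$$

For $\theta>0$ and $0\le x\le y$ we have $e^{\theta x}\le1+\theta x+(x/y)^re^{\theta y}$. Choose $\theta$ so that $e^{\theta y}=b^{r-1}$. The last probability is then at most

$$\exp\big(-\theta b/2+nE[X_1^r]\,y^{-r}b^{r-1}\big)=O(b^{-3\alpha})=o(\bar F(b)^2).$$

Since $\phi\ge\eta/2$, the lemma follows. ■

**Proof of Theorem 3.1.** Lemma 3.2 and (2.3) give both statements about the algorithm. In particular, (3.1) implies $\limsup V_b<\infty$. Under the additional condition in (b), letting $a\uparrow1$ and $\eta\downarrow0$ gives $\limsup V_b\le V_*$.

For the remaining assertions use the independent rule. By (2.4), $E[\sqrt{g_\tau}]\le\sqrt{V_b}\,E[g_\tau]$. Moreover, for $m<n$,

$$E[g_\tau]\le\sum_{i\le m}g_iP(\tau=i)+\sqrt{g_m}\,E[\sqrt{g_\tau}], \tag{3.3}$$

$$E[\sqrt{g_\tau}]\ge\sum_{i\le m}\sqrt{g_i}\,P(\tau=i)+\sqrt{g_n}\,P(m<\tau\le n). \tag{3.4}$$

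Suppose $\limsup V_b<\infty$, and choose $m$ with $g_mV_b\le1/4$ for large $b$. Then (3.3) and (2.1) give $E[\sqrt{g_\tau}]=O(\bar F(b))$, and so (3.4) forces $s<\infty$. If $\alpha>1$, take $b=n\mu/2$. The law of large numbers gives $P(m<\tau\le n)\to1$, and (3.4) forces $g_n=O(\bar F(n)^2)$. This proves (a).

Under (3.1), letting $b$ and then $m$ tend to infinity in (3.3) shows that $E[g_\tau]\le(c+o(1))\bar F(b)$. Hence (3.4) gives $\liminf V_b\ge V_*$. If $\alpha>1$, it also gives

$$\sqrt{V_b}\ge\frac1c\Big(s+\frac{\sqrt{g_n}}{\bar F(b)}\Big)-o(1)\quad\text{along } b=n\mu/2.$$

Thus $V_b\to V_*$ requires $g_n=o(\bar F(n)^2)$. This proves (b). ■

## 4 Importance sampling for subexponential tails

We now allow any subexponential tail, with no assumption on moments or smoothness. The distribution of $N$ is restricted as follows.

**Condition 4.1** *All $g_i$ are positive, $g_2<1$, and $g_{i+1}/g_i$ is non-increasing.*

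Equivalently, $N$ is unbounded and has a positive non-decreasing failure rate. Geometric distributions and Poisson distributions shifted by one are examples.

Let $H$ be the piecewise linear function on $[0,\infty)$ with $H(i)=-\log g_{i+1}$ at the integers. It is convex, vanishes at $0$, and has slope at least $\lambda\doteq H(1)>0$. Define

$$\Lambda\doteq-\log\bar F(b),\qquad n_b\doteq H^{-1}(\Lambda).$$

Roughly, $n_b$ is the longest time for which a rule in $\mathcal N$ can keep running on an event of probability $\bar F(b)$. We have $n_b\to\infty$ and $n_b\le\Lambda/\lambda$. By convexity,

$$H(i)\le i\Lambda/n_b\ \text{ for } i\le n_b,\qquad H(i)\ge i\Lambda/n_b\ \text{ for } i\ge n_b. \tag{4.1}$$

Finally, set

$$D_b(n)\doteq\frac{P(M_n\le b<S_n)}{n\bar F(b)},\qquad \Psi(D)\doteq D\big(1+H^{-1}(\log(1+D))\big).$$

When $n\bar F(b)\to0$, we have $P(M_n>b)\sim n\bar F(b)$, and hence

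$$D_b(n)=\frac{P(S_n>b)}{n\bar F(b)}-1+o(1). \tag{4.2}$$

Thus $D_b(n)$ is the relative error of the one-big-jump approximation.

**Theorem 4.2** *Let the tail be subexponential and assume Condition 4.1. Fix $\varepsilon\in(0,1/2]$ and let $D^\pm\doteq D_b(\lfloor(1\pm\varepsilon)n_b\rfloor)$. There is a constant $C$, depending only on $\varepsilon$ and $(g_i)$, such that*

$$(1-o(1))\big(V_*+C^{-1}\Psi(D^-)\big)\le V_b\le V_*+C\,\Psi(D^+)+o(1).$$

By (2.1), (2.2) and dominated convergence, $E[\sqrt{g_\tau}]/E[g_\tau]\to s/c$. So $V_*$ is the limiting optimal value for the independent rule alone. It is the cost of being unable to see or reweight $N$ in advance, and $V_b-V_*$ is the additional cost of dependence.

For fixed $n$, the convergence $D_b(n)\to0$ is equivalent to [8, Lemma 3.2]. Theorem 4.2 says that the cost of dependence is decided by whether that lemma still holds when $n$ is about $n_b$.

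**Remark 4.1** The sampling distribution behind the upper bound is the one supplied by Proposition 2.1. Unlike the scheme of Section 3, it is not claimed to be easy to simulate.

In the proofs, $C$ may change from line to line.

### 4.1 The upper bound

The first lemma compares any stopping time with a deterministic horizon, and holds for any tail. Its proof restarts the stopping time repeatedly, a familiar renewal device in this area (compare [11]).

**Lemma 4.3** *Let $T\ge1$ be a stopping time of the summands. For integers $n\ge1$ and $m\ge0$ with $P(S_{n+m}\le b)>0$,*

$$P(\tau\le T\wedge n,\ X_\tau\le b)\le\frac{E[T]}{m+1}\cdot\frac{P(M_{n+m}\le b<S_{n+m})}{P(S_{n+m}\le b)^2}.$$

**Proof.** Apply $T\wedge\tau\wedge n$ repeatedly to cut the sequence of summands into iid blocks. Call a block *high* if its sum exceeds $b$. Call it *exceptional* if it is high and none of its terms exceeds $b$. The probability $\pi$ that a block is exceptional is the left side of the inequality.

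Let $J$ be the index of the first block that is high or ends after time $m$. Then $J\le m+1$, and block $J$ ends by time $n+m$. No earlier block is high, so Wald's identity gives

$$P(\text{block } J\text{ is exceptional})=\pi E[J].$$

On $\{S_{n+m}\le b\}$, block $J$ is not high and therefore ends after time $m$. A second use of Wald's identity gives

$$E[J]\,E[T]\ge(m+1)P(S_{n+m}\le b).$$

If block $J$ is exceptional, then $S_{n+m}>b$ and no term up to the end of that block exceeds $b$. Given this, the remaining terms up to time $n+m$ are all at most $b$ with probability at least $P(S_{n+m}\le b)$. Hence

$$P(M_{n+m}\le b<S_{n+m})\ge\pi E[J]\,P(S_{n+m}\le b).$$

Combining the last two displays proves the lemma. ■

**Proof of the upper bound in Theorem 4.2.** Put

$$n=\lceil(1+\varepsilon/2)n_b\rceil,\qquad m=\lfloor(1+\varepsilon)n_b\rfloor-n,\qquad D=D^+.$$

We estimate $E[\sqrt{A_\tau}]$ on three events, uniformly over $\mathcal N$.

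First, independence and Jensen's inequality give

$$E[\sqrt{A_\tau};\,X_\tau>b]\le\sum_iE[\sqrt{A_i}]\,\bar F(b)\le s\bar F(b). \tag{4.3}$$

Second, use the Cauchy–Schwarz inequality, (4.1), and (2.2) with $\gamma=\varepsilon\lambda/8$. Since $\lambda\le\Lambda/n_b$,

$$
\begin{aligned}
E[\sqrt{A_\tau};\,\tau>n]&\le\sum_{i\ge n}\sqrt{g_{i+1}P(S_{i+1}>b)}\\
&\le\sqrt{K_\gamma e^\gamma\bar F(b)}\ \sum_{i\ge n}\exp\Big(-\frac{(1-\varepsilon/8)\Lambda\, i}{2n_b}\Big)=o(\bar F(b)).
\end{aligned}\tag{4.4}
$$

The last step holds because the series has ratio at most $e^{-\lambda/4}$ and $(1-\varepsilon/8)(1+\varepsilon/2)>1$.

It remains to treat $G\doteq\{\tau\le n,\ X_\tau\le b\}$. For $t\in(0,1)$, let $T_t\doteq\sup\{i:A_i>t\}$. This is a stopping time, and Markov's inequality gives

$$E[T_t]\le\sum_i\min\{1,g_i/t\}\le C\big(1+H^{-1}(\log(1/t))\big).$$

By (2.2), $P(S_{n+m}\le b)\to1$. Also $(n+m)/(m+1)\le4/\varepsilon$ for large $b$. Since $\{A_\tau>t\}=\{\tau\le T_t\}$, Lemma 4.3 yields

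$$\pi(t)\doteq P(G,\ A_\tau>t)\le C\big(1+H^{-1}(\log(1/t))\big)D\,\bar F(b). \tag{4.5}$$

We will use the bounds $H^{-1}(y)\le y/\lambda$ and $H^{-1}(2y)\le2H^{-1}(y)$. If $D\le1$, then

$$E[\sqrt{A_\tau};G]=\int_0^1\frac{\pi(t)}{2\sqrt t}\,dt\le CD\,\bar F(b).$$

If $D>1$, let $t_0=(1+D)^{-2}$ and apply the Cauchy–Schwarz inequality on $\{A_\tau>t_0\}$. This gives

$$
\begin{aligned}
E[\sqrt{A_\tau};G]&\le\sqrt{E[A_\tau]\,\pi(t_0)}+\int_0^{t_0}\frac{\pi(t)}{2\sqrt t}\,dt\\
&\le C\sqrt{E[A_\tau]\,\Psi(D)\bar F(b)}+C\big(1+\log(1+D)\big)\bar F(b).
\end{aligned}
$$

Add the three contributions and divide by $E[A_\tau]$, which is at least $\bar F(b)$. By (2.3) and Proposition 2.1,

$$\sqrt{V_b}\le\sqrt{V_*}+o(1)+\begin{cases}CD,&D\le1,\\ C\sqrt{\Psi(D)},&D>1.\end{cases}$$

Since $\Psi(D)\ge D$, squaring gives the upper bound. ■

### 4.2 The lower bound

We need a rule that usually stops early, yet keeps running on a fraction at least $1/n$ of the event $\{M_n\le b<S_n\}$. We have no description of how that event occurs. However, every path in it contains improbable summands, and some cyclic shift of the path reveals them early enough.

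**Lemma 4.4** *Under the assumptions of Theorem 4.2, fix a sufficiently large $u$. For all large $b$ and every integer $0\le k\le n_b$, there is a bounded stopping time $T\ge1$ with the following properties.*

*(i) $P(T\ge i)\le e^{H(k)}g_i$ for all $i$.*

*(ii) $P(M_T\le b<S_T)\ge(\lfloor\varepsilon k/4\rfloor+1)\,D^-\bar F(b)$.*

*(iii) For each $i$, either $T\ge i$ surely or $P(T\ge i)\le i\bar F(u)$.*

**Proof.** Let $n=\lfloor(1-\varepsilon)n_b\rfloor$ and $\sigma=1-\varepsilon/4$. Define

$$\ell(x)\doteq-\log P(X_1\ge x),\qquad h(x)\doteq\ell(x)I_{\{x>u\}}.$$

Since $P(\ell(X_1)\ge y)\le e^{-y}$, we have $E[e^{\sigma\ell(X_1)}]<\infty$. By dominated convergence, all large $u$ satisfy $\log E[e^{\sigma h(X_1)}]\le\varepsilon\lambda/4$. For such $u$, set $\theta\doteq(1-\varepsilon/2)\Lambda/n$ and

$$T\doteq n\wedge\inf\Big\{i>k:\ \sum_{j\le i}h(X_j)<\theta i\Big\}.$$

We always have $T\ge n\wedge(k+1)$. For any larger $i$, the event $\{T\ge i\}$ requires one of $X_1,\dots,X_{i-1}$ to exceed $u$. This proves (iii).

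For $k<i<n$, Chernoff's bound, the inequality $\lambda\le\Lambda/n$ and (4.1) give

$$P(T>i)\le e^{-i(\sigma\theta-\varepsilon\lambda/4)}\le e^{-i(1-\varepsilon)\Lambda/n}\le e^{-H(i)}.$$

For $i\le k$ we have $1\le e^{H(k)-H(i)}$, and for $i\ge n$ we have $P(T>i)=0$. This proves (i).

To prove (ii), we first claim that for large $b$, every $x\in[0,\infty)^n$ with $\sum_ix_i>b$ satisfies

$$\sum_{i\le n}h(x_i)\ge\sigma\Lambda. \tag{4.6}$$

Consider the event that $X_i\ge x_i$ for all $i\le n$ with $x_i>u$. Its probability is $\exp(-\sum_ih(x_i))$, and on it $S_n>b-nu$. By the law of large numbers, there is an integer $L$, depending only on $u$ and $F$, such that $P(S_{Ln}\ge nu)\ge1/2$ for large $n$. Appending $Ln$ summands and using (2.2), we obtain

$$\tfrac12\exp\Big(-\sum_ih(x_i)\Big)\le P(S_{(L+1)n}>b)\le K_\gamma\exp\Big(\frac{\gamma(L+1)\Lambda}{\lambda}-\Lambda\Big).$$

Choosing $\gamma<\varepsilon\lambda/(4L+4)$ proves (4.6).

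We now use the cycle lemma argument [9]. Start the sequence just after a minimum of the partial sums of $h(x_i)-\sigma\Lambda/n$. By (4.6), this gives a cyclic shift $x'$ of $x$ with

$$\sum_{j\le i}h(x'_j)\ge\sigma\Lambda i/n\quad\text{for all } i\le n.$$

Let $d=\lfloor\varepsilon k/4\rfloor$, which is less than $n$. Move the last $l$ entries of $x'$ to the front, where $0\le l\le d$. Since $h\ge0$, for $k<i\le n$ the $i$th partial sum of $h$ along the new sequence is at least

$$\sigma\Lambda(i-l)/n\ge\sigma^2\Lambda i/n\ge\theta i.$$

Thus at least $d+1$ of the $n$ cyclic shifts of $x$ have $T=n$. The event $\{M_n\le b<S_n\}$ and the law of the summands are invariant under cyclic shifts. Therefore

$$P(M_n\le b<S_n,\ T=n)\ge\frac{d+1}{n}\,P(M_n\le b<S_n),$$

which proves (ii). ■

**Proof of the lower bound in Theorem 4.2.** Take $T$ from Lemma 4.4, and put

$$B\doteq\{M_T\le b<S_T\},\qquad Q\doteq P(B)/\bar F(b).$$

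Let $0<t\le(1-g_2)e^{-H(k)}$. Condition 4.1 gives $g_i-g_{i+1}\ge(1-g_2)g_i$. Hence (i) implies $tP(T=i)\le g_i-g_{i+1}$, and so

$$A_i\doteq tI_{\{T\ge i\}}+g_i-tP(T\ge i) \tag{4.7}$$

defines a rule $N_1\in\mathcal N$. It follows $T$ with probability $t$. Otherwise it stops at an independent time, whose distribution makes up the remainder of the prescribed law.

By subexponentiality, (2.2) and dominated convergence, $P(M_{N_0}\le b<S_{N_0})=o(\bar F(b))$. The same bound holds for the independent part of $N_1$, whose mass function is dominated by that of $N_0$. Together with (2.3), this gives

$$p_b(N_0)=(c+o(1))\bar F(b),\qquad p_b(N_1)=(c+tQ+o(1))\bar F(b), \tag{4.8}$$

uniformly in $k$ and $t$.

On $B$ we have $A_\tau\ge t$ and $X_\tau\le b$. The events $\{S_{i-1}\le b<X_i\}$, with $S_0=0$, are disjoint from $B$ and from one another. Each has probability $(1+o(1))\bar F(b)$, and on the $i$th of them (iii) gives $A_\tau=A_i\ge g_i-i\bar F(u)$. Hence

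$$E[\sqrt{A_\tau}]\ge\big(s_u+\sqrt t\,Q-o(1)\big)\bar F(b),\qquad s_u\doteq\sum_i\sqrt{(g_i-i\bar F(u))^+}.$$

Here $s_u$ is a finite sum, and $s_u\uparrow s$ as $u\to\infty$. Proposition 2.1 now yields

$$\sqrt{V_b}\ge(1-o(1))\,\frac{s_u}{s}\cdot\frac{s+\sqrt t\,Q}{c+tQ}. \tag{4.9}$$

Choose

$$k=\lfloor H^{-1}(\log(1+D^-))\rfloor,\qquad t=\frac{t_*}{1+Q},\qquad t_*\doteq\min\Big\{1-g_2,\ \frac{c^2}{4s^2}\Big\}. \tag{4.10}$$

For large $b$ we have $1+D^-\le1/\bar F(b)$, so $k\le n_b$. By (ii), $Q\ge D^-$, so $t$ is admissible. Since $\lfloor\varepsilon k/4\rfloor+1\ge\varepsilon(k+2)/8$, (ii) also gives

$$Q\ge\varepsilon\,\Psi(D^-)/8. \tag{4.11}$$

Let $\kappa\doteq\sqrt{t_*}/(2c+2)$. Because $s\sqrt t\le c/2$ and $tQ\le1$,

$$\frac{s+\sqrt t\,Q}{c+tQ}-\frac sc=\frac{\sqrt t\,Q\,(c-s\sqrt t)}{c\,(c+tQ)}\ge\frac{\kappa Q}{\sqrt{1+Q}}.$$

Using $s\ge c$ and $\kappa\le1$, we obtain

$$\Big(\frac{s+\sqrt t\,Q}{c+tQ}\Big)^2\ge V_*+\kappa^2\,\frac{Q+Q^2}{1+Q}\ge V_*+\frac{\kappa^2\varepsilon}{8}\Psi(D^-).$$

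The right side does not depend on $u$. Substitute this into (4.9), and let first $b$ and then $u$ tend to infinity. ■

### 4.3 Two consequences

The lower bound is not a consequence of insisting on a single change of measure. Consider any algorithm that knows $F$, $(g_i)$ and $b$, and has access to the rule only through *calls*. In a call it submits a sequence of summands of its choice and receives the value of $N$, computed with a fresh, unobserved seed. The algorithm may be adaptive and its output may be biased.

**Corollary 4.5** *Under the assumptions of Theorem 4.2, let $\xi\doteq t_*/(8c)$, with $t_*$ as in (4.10). Suppose that $b$ is large and $D^-\ge1$. Suppose also that an algorithm makes at most $K$ calls and, for every $N\in\mathcal N$, estimates $p_b(N)$ within relative error $\xi$ with probability at least $3/4$. Then*

$$K\ge\varepsilon\,\Psi(D^-)/16.$$

**Proof.** Compare $N_0$ with the rule $N_1$ given by (4.7) and (4.10). Since $Q\ge1$, we have $tQ\ge t_*/2$. By (4.8), no number is within relative error $\xi$ of both $p_b(N_0)$ and $p_b(N_1)$. The laws of the algorithm's output under the two rules must therefore be at total variation distance at least $1/2$.

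For any submitted sequence, (4.7) shows that the two laws of the response are at distance at most $t$. Coupling the calls one by one gives $Kt\ge1/2$. Thus $K\ge Q/2$, and (4.11) completes the proof. ■

In the other direction, Chebyshev's inequality shows that $\lceil4V_b/\xi^2\rceil$ calls suffice.

The second consequence concerns the probabilities themselves. It gives a necessary and sufficient counterpart of the condition in [7] for geometric horizons, with no assumption of a finite mean or of membership in $\mathcal S^*$.

**Corollary 4.6** *Under the assumptions of Theorem 4.2,*

$$(1-g_2)D^--o(1)\le\sup_{N\in\mathcal N}\frac{P(S_N>b)}{\bar F(b)}-c\le CD^++o(1). \tag{4.12}$$

*Moreover, for a subexponential tail the following are equivalent.*

*(a) For every geometric distribution of $N$, $V_b\to V_*$.*

*(b) For every geometric distribution of $N$, $P(S_N>b)\sim E[N]\bar F(b)$ uniformly over $\mathcal N$.*

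*(c) For every $K>0$, $P(S_n>b)\sim n\bar F(b)$ along $n=\lfloor K\log(1/\bar F(b))\rfloor$.*

**Proof.** The lower bound in (4.12) follows from (4.8) and Lemma 4.4(ii), with $k=0$ and $t=1-g_2$. For the upper bound, use $A_\tau\le\sqrt{A_\tau}$ and (4.4) to obtain

$$E[A_\tau]\le c\bar F(b)+\int_0^1\pi(t)\,dt+o(\bar F(b)),$$

and then apply (4.5).

For a geometric distribution $n_b=\Lambda/\lambda$, and $\lambda$ can be any positive number. By (4.2), statement (c) says that $D_b(\lfloor K\Lambda\rfloor)\to0$ for every $K>0$. The equivalences now follow from Theorem 4.2, (4.12) and (2.3). ■

## 5 Examples

As in the experiments of [8], let $P(N=n)=\rho(1-\rho)^{n-1}$ with $0<\rho<1$. Then

$$\lambda=-\log(1-\rho),\qquad n_b=\Lambda/\lambda,\qquad V_*=\big(1+\sqrt{1-\rho}\big)^2.$$

**Proposition 5.1** *For geometric $N$, the value behaves as follows, where $\mu=E[X_1]$.*

| Tail of the summands | Behavior of $V_b$ |
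|---|---|
| Regularly varying, any $\alpha>0$ | $V_b\to V_*$ |
| Lognormal | $V_b\to V_*$ |
| $\exp(-x^\beta)$, $0<\beta<1/2$ | $V_b\to V_*$ |
| $\exp(-\sqrt x)$ | $V_*<\liminf V_b\le\limsup V_b<\infty$ |
| $\exp(-x^\beta)$, $1/2<\beta<1$ | $\log V_b\sim(\beta\mu/\lambda)\,b^{2\beta-1}$ |

**Proof.** Let $n=\lfloor(1\pm\varepsilon)n_b\rfloor$. On $\{M_n\le b<S_n\}$, either $M_n\in(b-b/n,b]$ or two summands exceed $b/n^2$. Hence

$$D_b(n)\le\frac{\bar F(b-b/n)}{\bar F(b)}-1+\frac{n\bar F(b/n^2)^2}{\bar F(b)}.$$

For a regularly varying tail $n=O(\log b)$ and $n\to\infty$, so the right side tends to $0$.

Lognormal tails, and Weibull tails with $\beta<1$, belong to $\mathcal S^*$ [10]. For increments $Y_i$ in this class with mean $-\Delta<0$, Korshunov's theorem ([14]; see also [10, Chapter 5]) states that

$$P\Big(\max_{j\le n}(Y_1+\cdots+Y_j)>x\Big)\sim\frac1\Delta\int_x^{x+n\Delta}P(Y_1>y)\,dy$$

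as $x\to\infty$, uniformly in $n$. In our cases $n=o(b)$. For any $0<\mu_1<\mu<\mu_2$, we therefore have

$$(1-o(1))\,n\bar F(b-\mu_1n)\le P(S_n>b)\le(1+o(1))\,n\bar F(b-\mu_2n).$$

The upper bound is the theorem applied to $Y_i=X_i-\mu_2$. The lower bound follows from the law of large numbers and Bonferroni's inequality for the events $\{X_i>b-\mu_1n,\ S_n-X_i>\mu_1n\}$.

For the lognormal tail, $n=O(\log^2b)$ and $\bar F(b-\mu_2n)\sim\bar F(b)$. Thus $D_b(n)\to0$ by (4.2). For the Weibull tail, letting $\mu_1$ and $\mu_2$ tend to $\mu$ gives

$$\log(1+D^\pm)=(1\pm\varepsilon+o(1))\,\frac{\beta\mu}{\lambda}\,b^{2\beta-1}+o(1).$$

All five assertions now follow from Theorem 4.2. For the last one, use $\log\Psi(D)\sim\log D$ as $D\to\infty$, and let $\varepsilon\downarrow0$. ■

**Remark 5.1** For Weibull summands with $1/2<\beta<1$ and an independent geometric $N$, bounded relative error is attainable [5]. Suppose instead that $N$ is known only to be a randomized stopping time with that same distribution. By Corollary 4.5 and the Chebyshev bound following it, the worst-case number of calls needed for relative accuracy $\xi$ is

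$$\exp\big((1+o(1))(\beta\mu/\lambda)\,b^{2\beta-1}\big).$$

For these tails, efficient simulation requires either independence or further information about the rule.
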